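# The optimal speed of high-order implicit rules for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized implicit rule of Ke and Ma is built from convex combinations and values of a nonexpansive mapping $T$. We consider all stationary rules with these ingredients, with any finite number of stages and earlier steps, and ask how fast a rule of order $p$ can follow the flow $u'=Tu-u$. For every $p\ge5$ we determine the supremum of the step per sequential round, independent stages being computed in parallel. For explicit rules it is the smallest zero of the Laguerre polynomial $L^{(0)}_{\lfloor (p+1)/4\rfloor}$. For diagonally implicit rules it is the smallest zero of $L^{(1)}_{\lfloor (p-1)/4\rfloor}$, except that it is $3/2$ for $p=7,8$. When every evaluated stage is counted, we find the supremum for explicit rules of orders 5 to 10 and for implicit rules of orders 5, 6, 9 and 10. Applications to strong stability preserving methods and to viscosity approximation are given.

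**MSC:** 47H09; 65L06; 65L20

**Keywords:** implicit rule; nonexpansive mapping; strong stability preserving method; Laguerre polynomial; viscosity

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the mapping $T:C\to C$ is nonexpansive, and $\operatorname{Fix}(T)$ is its set of fixed points. Building on Moudafi [2] and Xu *et al.* [3], Ke and Ma [1] proved strong convergence theorems for the rule

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(s_nx_n+(1-s_n)x_{n+1}\big),$$

where $f$ is a contraction. To isolate its implicit part, take $\alpha_n=0$ and $s_n=s$, and let $y_n$ be the argument of $T$. Then

$$y_n=sTy_{n-1}+(1-s)Ty_n. \tag{1.1}$$

This is a discretization of $u'=Tu-u$ with step $1/s$. The Picard iteration has step 1. The midpoint choice $s=1/2$ has step 2 and is of second order. Both stay in $C$ because they use only convex combinations. We ask how long the step of such a rule can be at a prescribed order, and how much is gained by making it implicit.

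In numerical analysis this step is called the strong stability preserving (SSP) coefficient [4, 5]. For Runge–Kutta methods of low order the following long-standing conjecture was recently proved.

**Theorem 1.1** [6, 7] *The largest SSP coefficient of an $m$-stage Runge–Kutta method is $2m$ at order two, and $m-1+\sqrt{m^2-1}$ at order three ($m\ge2$).*

Runge–Kutta methods with a positive SSP coefficient have order at most six, and at most four if they are explicit [4]. Higher orders need memory. Linear multistep methods were optimized by Lenferink [8, 9]; see also [10]. Methods with several steps and several stages have been optimized for fixed sizes, mainly by numerical search [11, 12]. We study the whole class

$$Y_n=\sum_{l=0}^k\big(Q_lY_{n-l}+P_l\,TY_{n-l}\big),\qquad Y_n\in C^m, \tag{1.2}$$

where $T$ acts componentwise, the matrices are nonnegative with stochastic sum, and $m,k$ are arbitrary.

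Theorem 3.2 gives the optimal step per sequential round for every order $p\ge5$. Its first values are as follows.

| $p$ | 5, 6 | 7, 8 | 9, 10 | 11, 12 | 13, 14 |
|---|---|---|---|---|---|
| explicit | $1$ | $2-\sqrt2$ | $2-\sqrt2$ | $0.4157\ldots$ | $0.4157\ldots$ |
| diagonally implicit | $2$ | $3/2$ | $3-\sqrt3$ | $3-\sqrt3$ | $0.9358\ldots$ |

As $p\to\infty$, the gain from implicitness tends to $2.538\ldots$.

Theorem 3.3 concerns the step per evaluated stage, that is, the effective SSP coefficient. For explicit rules of every order $p\ge5$, and for implicit rules of these orders with $p\equiv1,2\pmod4$, it reduces the optimum to a problem about periodic subsets of the line. We solve that problem for $p\le10$. Its value for larger $p$ remains open, as does the effective coefficient at the other implicit orders.

The lower bounds rest on Theorem 3.1, which turns suitable rules of stage order $q$ into rules of order $2q+2$ at a vanishing relative cost. These rules have very many stages, and we make no claim about their practical use. They pass stage values from one step to the next, so the order barriers of [4, 11] do not apply to them.

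Several ingredients have precedents. Positivity is known to force stage order $\lfloor(p-1)/2\rfloor$ in the classes of [4, 11, 12]; Lemma 2.4 extends this to (1.2). Polynomial duality for multistep methods appears in [10], and the reading of the weights as a Markov chain in [6, 7]. Ait-Haddou [13] used positive quadratures and Laguerre zeros for explicit one-step methods on linear problems. Our error recursion is in the spirit of Albrecht [14], and Step 2 of Theorem 3.1 is a version of the underlying one-step method [15, Ch. XV].

Section 2 contains definitions and lemmas, Section 3 the main theorems, and Section 4 two applications.

## 2 Preliminaries

**Definition 2.1** The recurrence (1.2) is a *rule* if $P_l,Q_l\ge0$, the matrix $\sum_l(P_l+Q_l)$ is stochastic, and $P_0+Q_0$ has spectral radius less than one. The components of $Y_n$ are the *stages* of step $n$. A stage is *evaluated* if its column in $\sum_lP_l$ is nonzero, and $m^*$ is the number of evaluated stages in a step.

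The rule is *diagonally implicit with $d$ rounds*, if the stages of a step can be divided into $d$ ordered groups such that:

- $(Q_0)_{ij}>0$ only when $j$ lies in an earlier group than $i$;
- $(P_0)_{ij}>0$ only when $j$ lies in an earlier group than $i$, or $j=i$.

It is *explicit* if, in addition, $P_0$ has zero diagonal.

By the contraction principle, a rule determines $Y_n\in C^m$ uniquely. A round consists of independent equations $y=sa+(1-s)Ty$ with $a\in C$ known, as in (1.1).

**Definition 2.2** A rule has *order $p$ with step $r>0$* if the following holds for every smooth vector field $F$ on a Euclidean space. There is a smooth map $\chi(x,h)$, with $\chi(x,0)=(x,\dots,x)$, such that for each solution of $u'=F(u)$ the vectors

$$Y_n=\chi\big(u(\theta+nrh),h\big)$$

satisfy (1.2) for $T=I+hF$ up to $O(h^{p+1})$, locally uniformly in $\theta$. The order is *strict* if each stage $i$ that is used in later steps satisfies $\chi_i(u(\theta),h)=u(\theta+c_ih)+O(h^{p+1})$ for a constant $c_i$.

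Our upper bounds allow any starting map $\chi$. Our constructions have strict order.

**Definition 2.3** Give stage $i$ of step $n$ a *node* $nr+c_i$. Letting $i,j$ run over the stages of all steps, write the nodes as $t_i$ and the equations as $y_i=\sum_j(Q_{ij}y_j+P_{ij}Ty_j)$. Such an equation is *exact of degree $q$* if

$$\phi(t_i)=\sum_j\big[Q_{ij}\phi(t_j)+P_{ij}(\phi+\phi')(t_j)\big]$$

for all polynomials $\phi$ of degree at most $q$. A *$q$-measure* is a positive measure on $\mathbb R$ with $\int x^l\,d\mu=l!$ for $0\le l\le q$.

Let $\mu_i$ put mass $P_{ij}$ at $t_i-t_j$. Since $\phi(t)=\int_0^\infty(\phi+\phi')(t-x)e^{-x}dx$, an equation without $Q$-terms is exact of degree $q$ precisely when $\mu_i$ is a $q$-measure.

The index $\delta=0$ will refer to explicit rules and $\delta=1$ to implicit ones. Let $\xi_j^\delta$ be the smallest zero of $L_j^{(\delta)}$, the orthogonal polynomial of degree $j$ for the weight $x^\delta e^{-x}$ on $(0,\infty)$. We recall the Gauss and Radau formulas.

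**Lemma 2.1** [16, 17] *Let $x_1,\dots,x_j$ be the zeros of $L_j^{(\delta)}$. There are positive numbers $w_1,\dots,w_j,c$ such that*

$$\int_0^\infty\psi(x)e^{-x}dx=\frac{\delta\,\psi(0)}{j+1}+\sum_{l=1}^jw_l\psi(x_l)+c\,\psi_{2j+\delta}$$

*whenever $\deg\psi\le2j+\delta$. Here $\psi_{2j+\delta}$ is the coefficient of $x^{2j+\delta}$.*

**Lemma 2.2** *Let $X\subset\mathbb R$ be infinite. Suppose that $\int_0^\infty\psi e^{-x}dx>0$ for every nonzero polynomial $\psi$ of degree at most $q$ that is nonnegative on $X$. Then $X$ carries a finitely supported $q$-measure with at least $q+1$ atoms.*

*Proof* By separation, $(l!)_{l\le q}$ is interior to the convex cone generated by the vectors $(1,x,\dots,x^q)$, $x\in X$. It stays in this cone after small positive multiples of $q+1$ distinct generators are subtracted. □

**Lemma 2.3** *Let $P_0,\dots,P_k$ be nonnegative $m\times m$ matrices. Suppose that all row sums of $\sum_lP_l$ equal $1-\vartheta\le1$ and that all entries of $P_1$ are at least $c>0$. Let $w_n=\sum_lP_lw_{n-l}+f_n$ for $1\le n\le n_1$, and let $\operatorname{osc}_n$ be the oscillation of the entries of $w_{n-k},\dots,w_n$. Then*

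$$\max_n|w_n|+\sum_{n=1}^{n_1}\operatorname{osc}_n\le K(1+n_1\vartheta)\Big(\max_{-k<n\le0}|w_n|+\sum_n|f_n|\Big),$$

*where $K$ depends only on $c,k,m$.*

*Proof* Multiply by the nonnegative matrix $(I-P_0)^{-1}$, whose maximum norm is at most $1/c$. The new recurrence is substochastic, which bounds $\max|w_n|$ without the factor $1+n_1\vartheta$.

Adding $\vartheta$ to a column of $P_1$ changes $f_n$ by at most $\vartheta\max|w_n|$, so we may now assume $\vartheta=0$. If $f=0$, every entry of $w_{n+1},\dots,w_{n+k}$ is a convex combination of entries of $w_{n-k+1},\dots,w_n$, with weight at least $c^k$ on a fixed entry of $w_n$. The oscillation therefore decays geometrically. Superposition gives the general case. □

The next lemma is the source of all the upper bounds.

**Lemma 2.4** *Let a rule have order $p\ge3$ with step $r$, let $\sum_l(P_l+Q_l)$ be irreducible, and put $q=\lfloor(p-1)/2\rfloor$. Eliminate the $Q$-terms by setting*

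$$\sum_{l\ge0}\widetilde P_l\zeta^l=\Big(I-\sum_lQ_l\zeta^l\Big)^{-1}\sum_lP_l\zeta^l .$$

*The evaluated stages can be given nodes such that their measures $\mu_i$, formed with $\widetilde P$, satisfy:*

(1) *each $\mu_i$ is a $q$-measure;*

(2) *$\sum_iw_i\mu_i$ is a $(q+1)$-measure if $w$ is a stationary distribution of $\sum_l\widetilde P_l$.*

*Proof* Put $P(z)=\sum_lP_le^{-lrz}$, define $Q(z)$ likewise, and let $\pi>0$ be the stationary distribution of $P(0)+Q(0)$. Near $(0,0)$ the matrix $G(z,\zeta)=Q(z)+(1+\zeta)P(z)$ has a simple analytic eigenvalue

$$\lambda(z,\zeta)=1+\lambda_1\zeta-\lambda_2z+\cdots,\qquad \lambda_1=\pi P(0)\mathbf 1,\quad \lambda_2=r\sum_ll\,\pi(P_l+Q_l)\mathbf 1>0 .$$

Apply Definition 2.2 to the system

$$a'=\mathrm ia,\qquad b'=2\mathrm ib,\qquad c'=|b-a^2|^2$$

and its periodic solution $(e^{\mathrm i\theta},e^{2\mathrm i\theta},0)$. Let $A(\theta,h)$ and $B(\theta,h)$ be the vectors of stage values of $a$ and $b$. The Fourier coefficients of $A$ satisfy

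$$A_\nu=G(\mathrm i\nu h,\mathrm ih)A_\nu+O(h^{p+1}).$$

As $A_1(0)=\mathbf 1$, we get $\lambda(z,z)=1+O(z^{p+1})$, and hence $\lambda_1=\lambda_2>0$. Thus $P(0)\ne0$, and $Q(0)$ has spectral radius less than one. The $\widetilde P_l$ are therefore nonnegative, decay geometrically, and have stochastic sum. Their nonzero columns belong to evaluated stages.

For $\nu\ne1$ we have $1-\lambda(\mathrm i\nu h,\mathrm ih)\sim\mathrm i\lambda_2(\nu-1)h$, so $A_\nu=O(h^p)$. Let $\varphi(z)$ be the eigenvector of $G(z,z)$ for $\lambda(z,z)$, normalized to be 1 at one evaluated stage. Comparing Taylor coefficients in $h$, and treating $B$ in the same way, we find

$$A=\alpha(h)\varphi(\mathrm ih)e^{\mathrm i\theta}+O(h^p),\qquad B=\beta(h)\varphi(2\mathrm ih)e^{2\mathrm i\theta}+O(h^p),$$

with scalars $\alpha(h),\beta(h)\to1$.

Average the equation for $c$ over $\theta$ and multiply by $\pi$. The stage values of $c$ cancel, leaving

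$$\sum_j(\pi P(0))_j\int_0^{2\pi}|B_j-A_j^2|^2\,d\theta=O(h^p).$$

The normalized stage gives $\beta=\alpha^2+O(|h|^{p/2})$. Since $\lceil p/2\rceil=q+1$, every evaluated stage then satisfies $\varphi_j(2z)=\varphi_j(z)^2+O(z^{q+1})$. Taking logarithms yields

$$\varphi_j(z)=e^{c_jz}\big(1+\tau_jz^{q+1}+O(z^{q+2})\big),\qquad c_j,\tau_j\in\mathbb R.$$

Use these $c_j$ to define the nodes. From $\varphi=(1+z)(I-Q(z))^{-1}P(z)\varphi+O(z^{p+1})$ we obtain

$$\int e^{-xz}d\mu_i=\frac1{1+z}+\Big(\tau_i-\sum_{l,j}(\widetilde P_l)_{ij}\tau_j\Big)z^{q+1}+O(z^{q+2}).$$

Both assertions follow. □

Finally, we describe the sets of nodes that occur in Theorem 3.3. Let $\Lambda=\{\dots<t_0<t_1<\cdots\}$ be a discrete periodic subset of $\mathbb R$. For finite $S\subset\mathbb Z$ put $\Pi_S(t)=\prod_{l\in S}(t-t_{l-1})(t-t_l)$. This polynomial is nonnegative on $\Lambda$.

**Definition 2.4** The set $\Lambda$ is *$(j,\delta)$-admissible* if

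$$\int_{-\infty}^{t_i}(t_i-t)^\delta(t_{i-1}-t)\Pi_S(t)e^t\,dt\ge0 \tag{2.1}$$

for every $i$ and every $S\subset\{l:l<i\}$ with $|S|\le j-1$. Let $\sigma_j^\delta$ be the supremum, over such sets, of the mean gap between consecutive points.

**Lemma 2.5** *Let $\Lambda$ be $(j,\delta)$-admissible. If $\deg\psi\le2j$ and $\psi(t_l)\ge0$ for all $l\le i-1+\delta$, then*

$$I_\psi(\tau):=\int_{-\infty}^\tau\psi(t)e^t\,dt\ge0\qquad\text{for all }\tau\le t_i.$$

*Proof* We use induction on a bound $n\le2j$ for the degree, the case $n=0$ being trivial. The polynomials in question form a closed pointed cone.

An extreme polynomial has as many distinct zeros among the specified points as its degree. Otherwise it could be perturbed in both directions by a polynomial of lower degree with those zeros. Its zeros are thus simple. They come in consecutive pairs, except possibly the zero $t_{i-1+\delta}$. So it is a positive multiple of $\Pi_S$ or of $(t_{i-1+\delta}-t)\Pi_S$.

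We first check $I_\psi(t_i)\ge0$ for extreme $\psi$ of degree $n$. Let $n$ be odd. For $\delta=0$ the claim is (2.1). For $\delta=1$ we have $I_\psi(t_i)=\int_{-\infty}^{t_i}I_{\Pi_S}\ge0$ by induction.

Let $n$ be even and $l=\max S$. Then $I_\psi(t_i)\ge I_\psi(t_l)$. For $\delta=1$ the latter is nonnegative by (2.1). For $\delta=0$ write $\psi=(t_l-t)\psi_1$; then $I_\psi(t_l)=\int_{-\infty}^{t_l}I_{\psi_1}\ge0$ by induction.

This proves the claim at $\tau=t_i$ for all $i$ and all polynomials in the cone. For extreme $\psi$, a negative minimum of $I_\psi$ on $(-\infty,t_i]$ would occur at $t_i$ or at a zero of $\psi$. These are points $t_l$ with $l\le i$, where we have just shown $I_\psi\ge0$. □

## 3 Main results

**Theorem 3.1** *Let $q\ge2$. Consider a diagonally implicit rule with $m$ stages, $d$ rounds, all $Q_l=0$, and nodes $nr+c_i$, where $r>0$. Assume that:*

(1) *each $\mu_i$ is a $q$-measure with at least $q+1$ atoms;*

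(2) *if $q$ is odd, then $\sum_iw_i\int x^{q+1}d\mu_i<(q+1)!$ for every stationary distribution $w$ of $\sum_lP_l$.*

*Then for every large integer $M$ there is a diagonally implicit rule of strict order $2q+2$ with step $Mr$, with at most $Mm+O(M^{q/(q+1)})$ stages and $Md+O(M^{q/(q+1)})$ rounds. It is explicit if the given rule is explicit.*

*Proof* We may assume that $k\ge2$ and that $P_1,\dots,P_k$ have positive entries. Indeed, we can add small positive weights there and restore the moments of degree at most $q$ by adjusting $q+1$ existing atoms. The rounds are unchanged, and (2) persists by compactness. We call the result the *base rule*.

The new rule will run the base rule for long stretches and cancel the accumulated error in $q+2$ short blocks. There are five steps.

*Step 1.* We describe the errors by a linear recurrence.

Let $\mathcal V$ have as a basis the symbols $wv$, where $w$ is a word of length at most $q+1$ in two letters $D,N$. Put

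$$\mathcal W=\operatorname{span}\{u,Du,\dots,D^qu\}\oplus\mathcal V,\qquad v=D^{q+1}u.$$

The degree of a symbol is the number of letters in front of $u$. The letters act on $\mathcal W$ by prefixing. Symbols of degree above $2q+2$ are zero, and by convention $ND^lu=0$ for $0\le l\le q$. Let $\kappa$ denote the coefficient of $v$.

Rescale time so that $u'=hF(u)$. Interpret $D$ as $d/dt$ and, on $\mathcal V$, interpret $N$ as $D-hF'(u)$. A symbol of degree $l$ then stands for $h^l$ times a smooth function of $u(t)$. For $g\in\mathcal V$ and $T=I+hF$,

$$T(u+g)=(1+D-N)(u+g)+O(h^{2q+3}),$$

because the term quadratic in $g$ has size $h^{1+2(q+1)}$.

Give each stage a *label* $U_i\in u+\mathcal V$. By Taylor's formula, the values $U_i(t_i)$ satisfy the equation of stage $i$ up to $O(h^{2q+3})$ whenever

$$U_i=\sum_je^{(t_j-t_i)D}\big[Q_{ij}+P_{ij}(1+D-N)\big]U_j. \tag{3.1}$$

All equations used below are exact of degree $q$. For them, (3.1) determines each new label uniquely in $u+\mathcal V$.

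A *window at step $n$* is a family of $km$ stages with the nodes of steps $n-k+1,\dots,n$ of the base rule. It suffices to construct stages that turn a window at step 0 with all labels $u$ into a window at step $M$ with all labels $u$. These stages form one step of the new rule, and their labels define $\chi$.

*Step 2.* We find a symmetry and a special solution of (3.1).

Put

$$\Phi(x)=e^{xD}e^{-xN},\qquad Z=\Phi^{(q+1)}(0)v,\qquad [g]=u+g+\tfrac12\kappa(g)^2Z.$$

The vector $Z$ has top degree, and $g\mapsto[g]$ maps $\mathcal V$ bijectively onto $u+\mathcal V$. We claim that

$$\text{if the }[g_j]\text{ solve (3.1), then so do the }[g_j+e^{-t_jN}b],\quad\text{for every }b\in\mathcal V. \tag{3.2}$$

Let $\rho_i$ be the right side of the identity in Definition 2.3 for $\phi(t)=(t-t_i)^{q+1}/(q+1)!$. The coefficient of $v$ in (3.1) gives

$$\kappa(g_i)=\rho_i+\sum_j(P_{ij}+Q_{ij})\kappa(g_j).$$

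Since $\Phi'(x)=e^{xD}(D-N)e^{-xN}$, exactness shows that the right side of (3.1) sends the family $e^{-t_jN}b$ to $e^{-t_iN}b+\rho_i\kappa(b)Z$. Finally,

$$[g_j+e^{-t_jN}b]=[g_j]+e^{-t_jN}b+\big(\kappa(b)\kappa(g_j)+\tfrac12\kappa(b)^2\big)Z.$$

These three facts prove (3.2).

Next, the base rule has a solution in which stage $i$ of a step, with node $t$, has the label $[g_i(t)]$, where

$$g_i(t)=\eta_i+\int_0^te^{-sN}\gamma\,ds,\qquad \eta_1,\dots,\eta_m,\gamma\in\mathcal V. \tag{3.3}$$

By (3.2) it is enough to satisfy the $m$ equations of one step. We solve them degree by degree. As $\int x\,d\mu_i=1$, each coordinate gives a system

$$\Big(I-\sum_lP_l\Big)\eta+\gamma\mathbf 1=\text{terms already determined}.$$

This is solvable because $\sum_lP_l$ is a positive stochastic matrix. If $w$ is its stationary distribution, the lowest degree gives

$$\kappa(\gamma)=\sum_iw_i\rho_i=(-1)^{q+1}\Big(\sum_iw_i\int\frac{x^{q+1}}{(q+1)!}\,d\mu_i-1\Big).$$

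In particular, $\kappa(\gamma)<0$ when $q$ is odd.

*Step 3.* We couple two sequences of stages and pass to a limit.

Let $L\to\infty$. Let $\Sigma_L$ multiply a symbol with $a$ letters $D$ and $b$ letters $N$ by $L^{-a-qb}$. The *scaled labels* $\Sigma_LU_i$ satisfy (3.1) with $D/L$ and $N/L^q$ in place of $D$ and $N$.

Fix $x\ne0$ and $\lambda\ge0$, and put $\nu=\lfloor xL/r\rfloor$. Take one window at step $n_0$ and a second at step $n_0+\nu$. Continue the second by the base rule. Continue the first by the base rule with the following changes.

- Stage $i$ receives the extra term $\lambda L^{-q}Ty_{i'}$. Here $i'$ is the corresponding stage of the second sequence, so $t_{i'}=t_i+\nu r$.
- Choose $q+1$ positive weights $P_{ij}$ with distinct nodes, and let $\ell_j$ be the Lagrange polynomials of these nodes. Add $\epsilon_{ij}=-\lambda L^{-q}\ell_j(t_{i'})$ to these weights.

The equation remains exact of degree $q$. Moreover, $|\epsilon_{ij}|\le K\lambda|x|^q+o(1)$. Hence there is $c_0>0$ such that, if $\lambda|x|^q\le c_0$ and $L$ is large, each new weight $\widehat P_{ij}$ is at least $P_{ij}/2$.

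Suppose that the scaled labels of the two windows tend to $U(0)$ and $W(0)$. We claim that for $O(L^q)$ steps the scaled labels converge uniformly to the solution of

$$\dot U=-NU+\lambda\big(e^{xD}W-e_q(xD)U\big),\qquad \dot W=-NW, \tag{3.4}$$

where $e_q(z)=\sum_{l\le q}z^l/l!$. Time is measured from the start in units of $L^q$.

We treat $\lambda=0$ first, so that in the general case the second sequence is known to converge. Put

$$G(t)=e^{(t-t_i)D/L}(1+D/L-N/L^q)\,U(t/L^q).$$

Applying exactness to the function $e^{(t-t_i)D/L}U(t/L^q)$ gives

$$\sum_jP_{ij}G(t_j)=U-L^{-q}(\dot U+NU)+O(L^{-q-1}),$$

with $U$ evaluated at $t_i/L^q$. Since $q\ge2$, we have $G^{(l)}(t_i)=L^{-l}(D^lU+o(1))$. Therefore

$$\sum_j\epsilon_{ij}G(t_j)=-\lambda L^{-q}e_q(xD)U+o(L^{-q}).$$

The extra term contributes $\lambda L^{-q}e^{xD}W+o(L^{-q})$. So the solution of (3.4) satisfies the scaled recurrence up to $o(L^{-q})$.

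Let $z_i$ be the scaled label minus $U(t_i/L^q)$, and put

$$R_{ij}=e^{(t_j-t_i)D/L}(1+D/L-N/L^q)-1.$$

The same computation with constant $U$ shows that $\sum_j\widehat P_{ij}R_{ij}=O(L^{-q})$. We have

$$z_i=\sum_j\widehat P_{ij}z_j+\sum_j\widehat P_{ij}R_{ij}(z_j-z_i)+\Big(\sum_j\widehat P_{ij}R_{ij}\Big)z_i+o(L^{-q}).$$

The operators $R_{ij}$ are bounded and raise the degree. Apply Lemma 2.3, with $\vartheta=\lambda L^{-q}$, to the coordinates of $z$ in order of increasing degree. For each coordinate, both the maximum and the sum of the oscillations tend to zero. This proves the claim.

*Step 4.* We determine which errors a short block can produce.

Call $U\in u+\mathcal V$ *reachable* if there is $\tau_0$ with the following property. Take any window at step 0 whose labels are independent of $L$, and any integers $n_L$ with $rn_L/L^q\to\tau>\tau_0$. Then $O(L^q)$ further stages produce a window at step $n_L$ whose scaled labels all tend to $U$. The stages allowed are those of Step 3 and convex combinations of stages with a common node.

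The set $\mathcal R$ of reachable labels is convex. By Step 3 it contains $u$, and $U(0),W(0)\in\mathcal R$ implies $U(t)\in\mathcal R$ in (3.4), for all $t\ge0$ and $\lambda|x|^q\le c_0$. We claim that there is a polynomial $\Theta$ with $\Theta(0)=1$ such that

$$u+\beta\Theta(N)v+\tfrac12\beta^2D^{q+1}v\in\operatorname{int}\mathcal R \tag{3.5}$$

for all small $\beta>0$, and for all small real $\beta$ if $q$ is even.

Let $\mathcal K\subset\mathcal V$ be the closed convex cone generated by $\mathcal R-u$. Taking $\lambda=0$ shows that $e^{-tN}\mathcal K\subset\mathcal K$ for $t\ge0$. Starting (3.4) from $(u,u)$ shows that $(e^{xD}-e_q(xD))u\in\mathcal K$. Letting $x\to0$ from either side, we get $v\in\mathcal K$, and also $-v\in\mathcal K$ if $q$ is even.

Now take $\lambda=c_0|x|^{-q}$ and $t=(\ln2)/\lambda$, and write $U(t)=A_{-1}U(0)+A_1W(0)$. As $x\to0$, (3.4) gives

$$A_{-1}=\tfrac12(1-xD\ln2)+O(x^2),\qquad A_{-1}+A_1=e^{-tN}+O(|x|^{q+1}).$$

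The second estimate comes from the equation for $U-W$ with $U(0)=W(0)$.

Let $g\in\mathcal R-u$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1$. Applying the operation $n$ times along a binary tree, we see that $\mathcal R$ contains

$$\sum_{\omega\in\{-1,1\}^n}A_{\omega_1}\cdots A_{\omega_n}\Big(u+\tfrac12\big(1+\operatorname{Re}\big(\zeta e^{\mathrm i(\omega_1+\dots+\omega_n)/\sqrt n}\big)\big)g\Big). \tag{3.6}$$

Put $x=\sigma/(\sqrt n\ln2)$ and let $n\to\infty$. Then $nt\to t_0$, where $t_0=\sigma^2/(c_0\ln2)$ for $q=2$ and $t_0=0$ for $q\ge3$. Moreover,

$$(A_{-1}+A_1)^n\to e^{-t_0N},\qquad \big(e^{-\mathrm i/\sqrt n}A_{-1}+e^{\mathrm i/\sqrt n}A_1\big)^n\to e^{-1/2+\mathrm i\sigma D-t_0N}.$$

As $Nu=0$, the limit of (3.6) shows that $\mathcal K$ is invariant under

$$e^{-t_0N}+\operatorname{Re}\big(\zeta e^{-1/2+\mathrm i\sigma D-t_0N}\big),\qquad \sigma\in\mathbb R,\ |\zeta|\le1. \tag{3.7}$$

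The subspace $\mathcal L=\mathcal K\cap(-\mathcal K)$ is invariant under $N$. It is also invariant under $D$, as we see by differentiating (3.7) at $\sigma=0$ with $\zeta=-\mathrm i$.

If $q$ is even, then $v\in\mathcal L$ and so $\mathcal K=\mathcal V$. By convexity $u\in\operatorname{int}\mathcal R$, and (3.5) holds with $\Theta=1$.

If $q$ is odd, then $t_0=0$. The elements of $\mathbb R[D]/(D^{q+2})$ that preserve $\mathcal K$ form a closed convex cone, which is also closed under products. It contains $1\pm e^{-1/2}\cos\sigma D$ and $1\pm e^{-1/2}\sin\sigma D$. These sines and cosines span the algebra, so the cone is a neighbourhood of 1. Taking powers, we see that it contains $1+cD$ for every real $c$, and hence contains $\pm D$.

The span of $\mathcal K$ is thus invariant under $D$ and $N$, so it equals $\mathcal V$. Consequently $\mathcal K$ has interior points and $D\mathcal V\subset\mathcal L$. It follows that $\mathcal L$ contains every $wv$ for which $w$ has a letter $D$. Take an interior point of $\mathcal K$, remove these coordinates, add a large multiple of $v$, and normalize. The result is an interior point $\Theta(N)v$ with $\Theta(0)=1$. A small simplex around it lies in the cone generated by $\mathcal R-u$, so all sufficiently small positive multiples of that simplex lie in $\mathcal R-u$. This proves (3.5).

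*Step 5.* We cancel the errors.

Say that a window at step $n$ has *plain state* $b\in\mathcal V$ if each stage, with node $nr+t$, has label $[e^{-tN}b]$. Say that it has *steady state* $b$ if the labels are $[g_i(t)+e^{-tN}b]$. By (3.2) and (3.3), a stretch of the base rule of duration $s$ changes the steady state by

$$b\longmapsto e^{-sN}b+\int_0^se^{-tN}\gamma\,dt.$$

Suppose that $\Sigma_Lb_L\to\beta\Theta(N)v$, with $\beta$ as in (3.5). The scaled labels of a window with state $b_L$, of either kind, then tend to the point (3.5). Choose a simplex with vertices in $\mathcal R$ and with this point in its interior.

Starting from a window with state 0, of either kind, construct one window for each vertex, all at the same step. For large $L$, each desired label is a convex combination of the corresponding labels of these windows. Forming these combinations gives state $b_L$ exactly. We call the whole construction a *block*. It has $O(L^q)$ stages and duration $\Delta=O(L^q)$. By (3.2), it acts on arbitrary states by

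$$b\longmapsto e^{-\Delta N}b+b_L.$$

Put $S=Mr$ and define $L$ by $S=\varepsilon L^{q+1}$, where $\varepsilon>0$ is small and fixed. Let $\theta_a$ and $\omega_a>0$, $0\le a\le q+1$, be the nodes and weights of the Lobatto quadrature on $[0,1]$. Its nodes include both endpoints.

Fill $[0,S]$ with $q+2$ blocks separated by stretches, with a block at each end. Let block $a$ finish at time $S-s_a$, where $s_a/S\to\theta_a$. The first block starts from a plain window and the last ends in one. All other junctions are steady. Starting from state 0, we arrive at the state

$$\sum_ae^{-s_aN}b_a+\int_\Omega e^{-sN}\gamma\,ds, \tag{3.8}$$

where $b_a$ is the contribution of block $a$, and $\Omega$ is $[0,S]$ with a set of measure $O(L^q)$ removed.

Determine real numbers $\beta_a$ from

$$\sum_a\beta_ae^{-s_aN}\Theta(L^qN)=\int_\Omega e^{-sN}ds\pmod{N^{q+2}}.$$

Replace $N$ by $N/S$ and divide by $S$. The system for $\beta_a/S$ then tends to the nonsingular Vandermonde system for the Lobatto weights. So it is solvable for large $M$, and $\beta_a/S\to\omega_a$.

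The choice $b_a=-\beta_a\Theta(L^qN)\gamma$ makes (3.8) vanish, and

$$\Sigma_Lb_a\to-\varepsilon\omega_a\kappa(\gamma)\,\Theta(N)v.$$

These limits do not depend on the durations of the blocks. For small $\varepsilon$ they are covered by (3.5), because $\kappa(\gamma)<0$ when $q$ is odd. The required blocks therefore exist.

The stretches use at most $M$ steps of the base rule. The blocks use $O(L^q)=O(M^{q/(q+1)})$ stages, each of which adds at most one round. No implicit stage is introduced when the base rule is explicit. □

Let $V_p^0$ and $V_p^1$ be the suprema of $r/d$ over all explicit and all diagonally implicit rules of order $p$, respectively.

**Theorem 3.2** *For every $p\ge5$,*

$$V_p^0=\xi^0_{\lfloor(p+1)/4\rfloor},\qquad V_p^1=\begin{cases}3/2,&p=7,8,\\[2pt] \xi^1_{\lfloor(p-1)/4\rfloor},&\text{otherwise.}\end{cases}$$

*Both suprema are approached by rules of strict order $p$.*

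*Proof* There are four steps. In the first two we restrict the rule to a closed communicating class of $\sum_l(P_l+Q_l)$. This keeps the order and the step and adds no rounds, so Lemma 2.4 applies.

*Step 1.* We show that $V_p^\delta\le\xi:=\xi_j^\delta$ when $p\ge4j-1+2\delta$.

Here $q\ge2j-1+\delta$. Take an evaluated stage $i$, and let $t^*$ be the largest node of an evaluated stage in the preceding rounds. Put $g=t_i-t^*$. Then $\mu_i$ is supported on $[g,\infty)$, together with the point 0 if $\delta=1$.

Let $\Psi(x)=L_j^{(\delta)}(x)/(x-\xi)$. If $g>0$, then Lemma 2.4(1) and orthogonality give

$$0\le\int x^\delta(x-g)\Psi^2\,d\mu_i=(\xi-g)\int_0^\infty x^\delta\Psi^2e^{-x}dx.$$

So the largest evaluated node advances by at most $\xi$ per round. It advances by $r$ per step, whence $r\le d\xi$.

*Step 2.* We show that $V_7^1\le3/2$.

By Lemma 2.4(2), $\bar\mu=\sum_iw_i\mu_i$ is a 4-measure. Hence

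$$\bar\mu(\{0\})\le\int\big(1-x+x^2/6\big)^2d\bar\mu=\tfrac13.$$

Number the rounds consecutively through all steps, and let $n_i$ be the round of stage $i$. The quantity $t_i-rn_i/d$ is periodic. Summing over the evaluated stages $i$ of one step and over all $i'$, we get from stationarity

$$\sum_{i,i'}w_i\widetilde P_{ii'}(n_i-n_{i'})=\frac dr\int x\,d\bar\mu=\frac dr.$$

If $\widetilde P_{ii'}>0$ and $i'\ne i$, then $n_i-n_{i'}\ge1$. Therefore $d/r\ge1-\bar\mu(\{0\})\ge2/3$.

*Step 3.* We show that $V^\delta_{4j+2}\ge\xi_j^\delta$.

Take a rational $r\in(0,\xi_j^\delta)$. Let $X=\mathbb Q\cap[r,\infty)$, with 0 added if $\delta=1$. Suppose that $\psi\ge0$ on $X$ and $\deg\psi\le2j+\delta$. All terms on the right in Lemma 2.1 are then nonnegative. If they all vanish, $\psi$ has $2j+\delta$ zeros, counted with multiplicity, and degree less than $2j+\delta$, so $\psi=0$.

By Lemma 2.2, $X$ carries a finitely supported $(2j+\delta)$-measure $\mu$ with at least $2j+\delta+1$ atoms. Choose a lattice containing $r$ and these atoms. Place one stage at each lattice point, give every stage the measure $\mu$, and let a step consist of the stages in $((n-1)r,nr]$. Since the nonzero atoms are at least $r$, this rule has one round. Apply Theorem 3.1 with $q=2j$, and let $r\uparrow\xi_j^\delta$.

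*Step 4.* We show that $V^1_{4j+4}\ge\min\{\xi_j^1,(j+2)/(j+1)\}$.

Take a positive rational $r$ below this minimum, put $q=2j+1$, and let $\mu$ be as in Step 3. We need a second $q$-measure $\mu'$, with finitely many nonnegative rational atoms and at least $q+1$ of them, such that

$$\int x^{q+1}d\mu'<(q+1)!,\qquad r\big(1-\mu'(\{0\})\big)<1. \tag{3.9}$$

Use Lemma 2.1 with $j+1$ in place of $j$. The Radau measure is a $(q+1)$-measure with mass $1/(j+2)$ at 0. The Gauss measure is a $q$-measure whose next moment is less than $(q+1)!$. Mix the Radau measure with a small amount of the Gauss measure and a much smaller amount of $\mu$. Then move the irrational atoms to nearby rational points, and restore the moments by adjusting the weights at $q+1$ atoms of $\mu$. This gives $\mu'$.

Choose a lattice containing $r$ and all the atoms, and let $A$ be a large lattice point. Index the stages of step $n$ by the lattice points $b\in[0,A]$, with nodes $nr-b$. Stage $b$ uses $\mu$ if $b<r$, and $\mu'$ otherwise. An atom at 0 refers to the stage itself. An atom $x>0$ refers to stage $b+x-lr$ of step $n-l$, where $l\ge1$ is least with $b+x-lr\le A$. This index is nonnegative, and the rule has one round.

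Consider the Markov chain on the indices $b$ with matrix $\sum_lP_l$. Away from $A$, its increment is $(x-r)\mathbf 1_{x>0}$. This has positive mean under $\mu$ and, by (3.9), under $\mu'$. So there are $\epsilon>0$ and $\varrho<1$, independent of $A$, such that the next index $b'$ satisfies

$$\mathbb E\,e^{-\epsilon b'}\le\varrho\,e^{-\epsilon b}+e^{-\epsilon(A-r)}.$$

Every stationary distribution therefore gives mass $O(e^{-\epsilon A})$ to $\{b<r\}$. By (3.9), condition (2) of Theorem 3.1 holds for large $A$, and that theorem proves the claim.

It remains to evaluate the minimum. It is $3/2$ for $j=1$, since $\xi_1^1=2$. It is $\xi_j^1$ for $j\ge2$, since $\xi_2^1=3-\sqrt3<4/3$ and $\xi_j^1\le\xi_3^1<1$ for $j\ge3$. As $V_p^\delta$ is nonincreasing in $p$, the four steps prove the theorem. □

Let $z_\delta$ be the first positive zero of the Bessel function $J_\delta$. Since $4j\xi_j^\delta\to z_\delta^2$ [16, §6.31], Theorem 3.2 gives

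$$pV_p^0\to z_0^2=5.783\ldots,\qquad pV_p^1\to z_1^2=14.68\ldots .$$

We now count every evaluated stage. Let $E_p^0$ be the supremum of $r/m^*$ over explicit rules of order $p$. Let $E_p^1$ be the supremum over all rules of order $p$, including fully implicit ones.

**Theorem 3.3** *Let $j\ge1$. Then*

$$E_p^0=\sigma_j^0\quad(4j-1\le p\le4j+2),\qquad E_p^1=\sigma_j^1\quad(p=4j+1,\ 4j+2).$$

*These suprema are approached by explicit, respectively diagonally implicit, rules of strict order $p$. Moreover:*

(1) *$\sigma_1^0=1$ and $\sigma_1^1=2$;*

(2) *$\sigma_2^0=0.5828\ldots$ is the real root of $30\sigma^3-41\sigma^2+24\sigma-6$;*

(3) *$\sigma_2^1=1.2432\ldots$ is the real root of $6\sigma^3-19\sigma^2+24\sigma-12$.*

*Proof* There are three steps.

*Step 1.* We show that $E_p^\delta\le\sigma_j^\delta$ for $p\ge4j-1+2\delta$.

Pass to a closed communicating class, and let $\Lambda$ be the set of nodes supplied by Lemma 2.4. Its mean gap is at least $r/m^*$. Let $\psi$ be the polynomial in (2.1); its degree is at most $q$.

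If $\delta=1$, then $\psi\ge0$ on $\Lambda$. Applying Lemma 2.4(1) to a stage with node $t_i$ gives (2.1).

If $\delta=0$, take the first evaluated stage, in the order of computation, whose node $t'$ is at least $t_i$. It uses only nodes at most $t_{i-1}$, where $\psi\ge0$. Thus $I_\psi(t')\ge0$. As $\psi\le0$ on $[t_i,t']$, we again obtain (2.1). In both cases $\Lambda$ is admissible.

*Step 2.* We show that $E^\delta_{4j+2}\ge\sigma_j^\delta$.

Let $\Lambda$ be admissible and $0<\theta<1$. For nonzero $\psi$ as in Lemma 2.5, integration by parts gives

$$\int_{-\infty}^{t_i}\psi e^{\theta t}dt=e^{(\theta-1)t_i}I_\psi(t_i)+(1-\theta)\int_{-\infty}^{t_i}I_\psi(t)e^{(\theta-1)t}dt>0.$$

By Lemma 2.2, the set $\{\theta(t_i-t_l):l\le i-1+\delta\}$ carries a finitely supported $2j$-measure with at least $2j+1$ atoms. Choose these measures periodically. They define a diagonally implicit rule, explicit if $\delta=0$, with one stage at each point of $\theta\Lambda$. Apply Theorem 3.1 with $q=2j$ and let $\theta\to1$.

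*Step 3.* We compute the constants.

For $j=1$, condition (2.1) says that every gap is at most $1+\delta$. This proves (1).

Let $j=2$. Both cubics are increasing; let $\sigma$ be the relevant root. Put $\nu=5$ if $\delta=0$ and $\nu=3$ if $\delta=1$. For $c=\nu\sigma+a$ and $c'=(\nu+1)\sigma-b$, direct integration and the cubic equation give

$$\int_0^\infty x^\delta(x-\sigma)(x-c)(x-c')e^{-x}dx=f_1a+f_2b-(1+\delta-\sigma)ab, \tag{3.10}$$

where

$$(f_1,f_2)=\begin{cases}(7\sigma-6\sigma^2-2,\ 2-6\sigma+5\sigma^2)\approx(0.042,\,0.201),&\delta=0,\\ (10\sigma-4\sigma^2-6,\ 6-8\sigma+3\sigma^2)\approx(0.250,\,0.691),&\delta=1.\end{cases}$$

In both cases $f_1,f_2>0$, $f_1+f_2=(1+\delta-\sigma)\sigma$, and $\nu f_1+(\nu+1)f_2<4$.

For $a=-b=l\sigma$ with $l\in\mathbb Z$, the value of (3.10) is $\sigma[f_1(l^2+l)+f_2(l^2-l)]\ge0$. As also $\sigma<1+\delta$, the lattice $\sigma\mathbb Z$ is admissible.

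Conversely, let $\Lambda$ be admissible. Put

$$e_i=t_i-t_{i-1}-\sigma,\qquad s=e_i+\dots+e_{i-\nu+1},\qquad s'=s+e_{i-\nu}.$$

Writing $s^\pm=\max(\pm s,0)$, choose $a=\min(s^+,\sigma)$ and $b=\min((s')^-,\sigma-a)$. Then either $c=c'$, or $[c,c']\subset[t_i-t_{i-\nu},\,t_i-t_{i-\nu-1}]$. In either case $(x-c)(x-c')\ge0$ on $t_i-\Lambda$. Lemma 2.5 therefore gives

$$\int_0^\infty x^\delta(x-\sigma-e_i)(x-c)(x-c')e^{-x}dx\ge0.$$

Furthermore,

$$\int_0^\infty x^\delta(x-c)(x-c')e^{-x}dx\ge(\nu\sigma-1-\delta)^2+1+\delta>4.$$

With (3.10), this yields $4e_i^+\le f_1s^++f_2(s')^-$. Summing over a period, we get

$$4\sum e_i^+\le\nu f_1\sum e_i^++(\nu+1)f_2\sum e_i^-.$$

Since $\nu f_1+(\nu+1)f_2<4$, it follows that $\sum e_i\le0$. So the mean gap is at most $\sigma$. □

The constants in (2) and (3) are Lenferink's optimal coefficients for explicit linear multistep methods of order three [8] and implicit ones of order four [9]. Thus additional stages raise the order to ten with an arbitrarily small loss of efficiency. For the remaining implicit orders, monotonicity gives only $\sigma^1_{j+1}\le E^1_{4j+4}\le E^1_{4j+3}\le\sigma_j^1$.

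## 4 Application

### 4.1 Strong stability preserving general linear methods

Suppose that a convex functional does not increase under the Euler step $I+\Delta t_0F$. Taking $T=I+(\Delta t/r)F$ in (1.2) gives a general linear method for $u'=F(u)$ in Shu–Osher form [5]. For $\Delta t\le r\Delta t_0$, convexity shows that the value of the functional at a new stage does not exceed its maximum over the stored stages. The effective SSP coefficient of this representation is $r/m^*$. Theorem 3.3 now gives the following.

**Theorem 4.1** *Consider general linear methods of the form* (1.2)*, and let $\varepsilon>0$.*

(1) *At order six there are explicit methods with effective SSP coefficient above $1-\varepsilon$, and diagonally implicit ones with coefficient above $2-\varepsilon$.*

(2) *There are explicit methods of order ten with effective SSP coefficient above $0.5828$. No explicit method of order at least seven reaches $0.5829$.*

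(3) *There are diagonally implicit methods of order ten with effective SSP coefficient above $1.2432$. No method of order at least nine reaches $1.2433$.*

### 4.2 Viscosity approximation

We return to the setting of [1] and use the following result of Xu.

**Lemma 4.1** [18] *Let $S$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with $\operatorname{Fix}(S)\ne\emptyset$. Let $f$ be a contraction of that set into itself, and let $\alpha_n\in(0,1)$ satisfy*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{4.1}$$

*Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converges strongly to the unique $x^*\in\operatorname{Fix}(S)$ with $\langle x^*-f(x^*),y-x^*\rangle\ge0$ for all $y\in\operatorname{Fix}(S)$.*

Take a rule constructed in Theorem 3.1 and keep only a closed communicating class of its stages. Its strict order and its step are unchanged. Let $J$ be the set of stages used in the following step, and let $S:C^J\to C^J$ be the map given by one step.

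**Theorem 4.2** *Suppose that $\operatorname{Fix}(T)\ne\emptyset$, that $f:C\to C$ is a contraction, applied componentwise, and that* (4.1) *holds. For $X_0\in C^J$ let*

$$X_{n+1}=\alpha_nf(X_n)+(1-\alpha_n)SX_n.$$

*Then every component of $X_n$ converges strongly to the unique $x^*\in\operatorname{Fix}(T)$ with*

$$\langle x^*-f(x^*),y-x^*\rangle\ge0,\qquad\forall y\in\operatorname{Fix}(T).$$

*Proof* Let $P_l,Q_l$ now be the matrices of the constructed rule, for which $k=1$. The matrix $(I-P_0-Q_0)^{-1}(P_1+Q_1)$ restricts to an irreducible stochastic matrix $G$ on $J$. By convexity,

$$\|(SX)_i-(SX')_i\|^2\le\sum_jG_{ij}\|X_j-X_j'\|^2.$$

Thus $S$ is nonexpansive in the Hilbert norm $(\sum_i\pi_i\|X_i\|^2)^{1/2}$, where $\pi>0$ is stationary for $G$. In this norm $f$ is a contraction.

Consider the stages $y_i$ at a fixed point of $S$. Put $P=P_0+P_1$ and $Q=Q_0+Q_1$, and take $z\in\operatorname{Fix}(T)$. Then

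$$\|y_i-z\|^2\le\sum_j(P+Q)_{ij}\|y_j-z\|^2.$$

Averaging with the stationary distribution of $P+Q$ forces equality for every $i$. By strict convexity, $y_i=y_j$ whenever $Q_{ij}>0$, and $y_i=Ty_j$ whenever $P_{ij}>0$.

Every chain of dependencies that crosses a step passes through its stretches. So the class contains stages $y,y',y''$ from three consecutive steps of the base rule. All weights on the two preceding base steps are positive, and hence $y'=Ty=y''=Ty'$. Therefore $y'\in\operatorname{Fix}(T)$, and by irreducibility all stages equal $y'$.

It follows that $\operatorname{Fix}(S)=\{(x,\dots,x):x\in\operatorname{Fix}(T)\}$. Lemma 4.1 completes the proof. □
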